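\documentclass{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand\esp{\mathbb{E}}
\newcommand\prob{\mathbb{P}}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\e{\mathbf{e}}
\newcommand\m{\mathfrak{m}}
\newcommand\K{\mathfrak{K}}
\newcommand\F{\mathcal{F}}
\newcommand\Gc{\mathcal{G}}
\newcommand\Gt{\widetilde{\Gamma}}
\newcommand\dd{\mathrm{d}}
\newcommand\var{\operatorname{Var}}
\newcommand\KL{\operatorname{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Entropy and the exact simulation of Gaussian excursion sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many values of a Gaussian random field must be simulated to produce
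one realization of its excursion set. We give an algorithm that selects its
simulation points anew for each realization. For any Gaussian field and any
design of $r$ points, its output has exactly the law of the discretized
excursion set. Let $H$ be the Shannon entropy of this random set. If the coverage
probabilities are bounded away from $0$ and $1$, the algorithm uses
$O((H+1)\log^{5/2}r)$ simulation points on average, whatever the covariance and
the dimension. The same bound holds, with an additional power of $\log r$ as an
additive term, for a field with H\"older covariance on a compact subset of
$\mathbb{R}^d$ that is nowhere almost surely equal to the threshold. This covers
the usual posterior fields. Conversely, reconstructing the set with at most one
error on average requires at least $H/(1+\log r)-3$ linear functionals of the
field on average, even when they are chosen adaptively. Under either assumption
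we also show that the number of points needed to reach a given expected distance
in measure is the rate--distortion function of the random set, up to logarithmic
factors in the number and in the accuracy. Explicit exponents follow for
Mat\'ern kernels.

\smallskip
\noindent\textbf{Keywords:} Excursion sets, Gaussian processes, exact
simulation, entropy, rate--distortion function
\end{abstract}

\section{Introduction}

Safety studies often come down to finding the inputs for which the output of an
expensive computer code exceeds a threshold. When the code is modeled by a
Gaussian random field (GRF) $Z$ on a domain $D$, the available runs determine a
posterior law for the excursion set $\Gamma=\{\x\in D: Z(\x)\ge t\}$. Many
features of this law, such as the distributions of the volume, of the contour
length and of the distance transform, are in practice obtained by simulation.
The general-purpose exact method simulates $Z$ at all $r$ points of a fine
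design, at a cost of order $r^3$.

Azzimonti, Bect, Chevalier and Ginsbourger~\cite{ABCG} proposed to simulate $Z$
at $m\ll r$ points and to threshold the kriging interpolant. Their Algorithms~A
and~B place the points so that the resulting \emph{quasi-realization} is close
to $\Gamma$ in expected distance in measure. They prove consistency for dense
sequences of points. They also caution that their criterion may fail to protect
other properties of the set, and they observe a bias in the excursion volume.
Two questions remain. Can a few simulation points yield realizations with the
\emph{exact} law? And which property of the model decides how many are needed?

We answer the first question with an algorithm that is exact for every GRF and
every finite design. The answer to the second is the \emph{entropy of the random
set}. Up to logarithmic factors, one simulation point per bit of entropy is
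always necessary to reconstruct the set. It is also sufficient, provided that
the coverage probabilities stay away from $0$ and $1$, or that the field
satisfies a H\"older and nondegeneracy condition (Theorem~\ref{th:exact}). Some
such proviso is needed. For approximation in expected distance in measure, the
entropy is replaced by Shannon's rate--distortion function
(Theorem~\ref{th:rd}). The selection of the points uses only kriging means and
variances, and involves no entropy computation.

Earlier fast simulation methods exploit a particular structure. Circulant
embedding~\cite{DN} needs a stationary field on a grid, and the guarantees for
sparse Cholesky approximations~\cite{SKO} concern Green's functions of elliptic
operators. Both simulate all $r$ values. Closest in spirit is the adaptive
bisection of Walter and Wiese~\cite{WW}, which refines a fractional Brownian
path near the threshold to sample a first-passage time with a small error
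probability. For sequential estimation of excursion sets~\cite{BGLPV}, there are
consistency results~\cite{BBG}, upper bounds under Gaussian priors~\cite{SJ}, and
worst-case optimal rates over H\"older classes~\cite{BCG}.

Entropy is known to govern the number of random bits in a simulation~\cite{KY}
and the number of \emph{arbitrary} yes/no questions needed to learn a random
set~\cite{YHC}. Neither fact says how to use point values of a field.
Determining the signs of a Gaussian vector is also a point location problem in a
hyperplane arrangement, for which the near-optimal worst-case bounds
of~\cite{HKLM} involve the rank of the vector. Here the rank is typically $r$.
For the field itself under quadratic loss, entropy and linear approximation are
linked through the Karhunen--Lo\`eve expansion~\cite{LP}, but this link does not
carry over to the thresholded field. We know of no previous result that
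identifies the number of point values with the entropy of the excursion set for
general covariances.

The main idea is to consider a few noisy copies of $Z$, each with the law of
$Z$. Their excursion sets have the same entropy as $\Gamma$. Together they
explain a fixed fraction of the kriging variance at most points whose sign is
still in doubt. A source with little entropy can do this only if the kriging
errors at these points are correlated, and then one more simulation point is
informative. Three other ingredients are borrowed. The random choice of points
is a weighted form of adaptive column sampling and randomly pivoted
Cholesky~\cite{DRVW,CETW}. The weight is the Gaussian isoperimetric profile of
the coverage probability, whose use along martingales appears in~\cite{BM}. The
final correction is the union sampling device of Karp, Luby and
Madras~\cite{KLM}, used for Gaussian excursions in~\cite{ABL}.

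Section~\ref{sec:prelim} sets up the framework, and Section~\ref{sec:main}
presents the algorithms and the two theorems. Section~\ref{sec:practical}
discusses costs and limitations. Section~\ref{sec:appli} treats usual covariance
kernels. The longer proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

Let $D\subset\mathbb{R}^d$ be compact, possibly finite. Let $Z$ be a GRF on $D$
with continuous paths, mean $\m$, covariance $\K$ and variance
$\sigma^2(\x)=\K(\x,\x)$. In applications $Z$ is already conditioned on the runs
of the code. The coverage function of $\Gamma=\{Z\ge t\}$ is
$p_\Gamma(\x)=\prob(\x\in\Gamma)$. We write $\varphi$ and $\Phi$ for the standard
normal density and distribution function, $I$ for mutual information and $\KL$
for relative entropy. Logarithms are natural. Unless stated otherwise, $C$
denotes an absolute constant that may change from line to line.

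\subsection{Distance in measure and entropy}

Fix a Borel probability measure $\mu$ on $D$. We identify sets with their
indicators in $L^1(\mu)$. The expected distance in measure between two random
sets is $d_\mu(\Gamma,\Gamma')=\esp[\mu(\Gamma\Delta\Gamma')]$.

\begin{definition}[Rate--distortion function]
For $\varepsilon\ge0$,
\[
R(\varepsilon)=\inf\{I(\Gamma;\Gamma'):\ d_\mu(\Gamma,\Gamma')\le\varepsilon\},
\]
where the infimum is over all random sets $\Gamma'$ coupled with $\Gamma$.
\end{definition}

Since $L^1(\mu)$ is separable, $R(\varepsilon)<\infty$ for $\varepsilon>0$. If
$\mu$ is uniform on a finite design $G\subset D$, then $R(0)$ is the entropy of
$\Gamma_G=\Gamma\cap G$,
\[
H=-\sum_{S\subset G}\prob(\Gamma_G=S)\log\prob(\Gamma_G=S).
\]

\subsection{Simulation schemes}

Our lower bounds apply to the following class of methods.

\begin{definition}[Simulation scheme]
At each step $k$, a simulation scheme chooses a finite signed measure $\omega_k$
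on $D$ and draws $\int Z\,\dd\omega_k$ from its law given the past. It stops
after $M$ steps and returns a set $\Gt$. The measures, the decision to stop and
the output may depend measurably on the values already drawn and on randomness
independent of $Z$.
\end{definition}

Simulation points correspond to Dirac measures, and the method of~\cite{ABCG} to
Dirac measures fixed in advance. Equivalently, a scheme observes a hidden
realization of $Z$, which defines the coupling of $\Gt$ with $\Gamma$. Let $\F_k$
be the history after $k$ steps, and let $\esp_k$ and $\prob_k$ denote
conditioning on $\F_k$. By induction on $k$, the field is Gaussian given $\F_k$,
with the usual kriging mean $\m_k$, covariance $\K_k$ and variance $s_k^2$ (see
also~\cite{BBG}).

\subsection{Two ways of controlling rare exceedances}

The upper bounds use either of two parameters. The first is the largest
$p_*\in[0,1/2]$ such that $p_*\le p_\Gamma\le1-p_*$ holds $\mu$-almost everywhere
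on $\{\sigma>0\}$. It equals $1/2$ if $\m=t$. For a stationary field it equals
$\Phi(-|\m-t|/\sigma)$, whatever the correlation function.

The second is the size of a very coarse design. For $\lambda\in(0,1/e]$, put
\[
L=\log(1/\lambda),\qquad A=2\sqrt L,\qquad
D_\lambda=\{\sigma>0,\ |\m-t|\le A\sigma\}.
\]
Let $N(\lambda)\le\infty$ be the smallest size of a set $E\subset D$ such that
\begin{equation}
\var(Z(\x)\mid Z(E))\le\frac{\sigma^2(\x)}{2A^4}
\quad\text{for $\mu$-almost every }\x\in D_\lambda.
\label{eq:pilot}
\end{equation}
The variance only has to be reduced by a logarithmic factor, so $N(\lambda)$ is
small under the following condition.

\begin{quote}
\textbf{(R)} There are $\alpha,c_0>0$ such that
$\var(Z(\x)-Z(\y))\le c_0|\x-\y|^{2\alpha}$ on $D\times D$, and
$\sigma+|\m-t|>0$ on $D$.
\end{quote}

\begin{lemma}
\label{lem:N}
Under \textup{(R)}, $N(\lambda)\le C_Z L^{3d/(2\alpha)}$, where $C_Z$ depends on
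$D$, $t$ and the law of $Z$, but not on $\mu$ or $\lambda$.
\end{lemma}

\begin{proof}
By compactness, $\sigma+|\m-t|\ge c>0$, so $\sigma\ge c/(1+A)$ on $D_\lambda$.
Any $\delta$-net of $D$ with $c_0\delta^{2\alpha}=c^2/(2A^4(1+A)^2)$ therefore
satisfies~\eqref{eq:pilot}. There is such a net with $O(A^{3d/\alpha})$ points.
\end{proof}

\section{Main results}
\label{sec:main}

\subsection{A Monte Carlo approach with adaptive simulation points}

After $k$ simulation points, define on $\{s_k>0\}$
\[
a_k=\frac{\m_k-t}{s_k},\qquad w_k=e^{-a_k^2/2},\qquad \rho_k=\Phi(-|a_k|),
\qquad c_k(\x,\y)=\frac{\K_k(\x,\y)}{s_k(\x)s_k(\y)},
\]
and set $w_k=\rho_k=0$ on $\{s_k=0\}$. The current quasi-realization is
$\Gt_k=\{\m_k\ge t\}$, and
\begin{equation}
\prob_k(\x\in\Gamma\Delta\Gt_k)=\rho_k(\x)\le w_k(\x)/2.
\label{eq:rho}
\end{equation}
We also set
\[
J_k=\int w_k\,\dd\mu,\qquad \dd\pi_k=\frac{w_k\,\dd\mu}{J_k},\qquad
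\kappa_k=\iint c_k^2\,\dd\pi_k\,\dd\pi_k .
\]
Both $J_k$ and $\kappa_k$ lie in $[0,1]$. If $J_k=0$, we put $\kappa_k=0$ and
simulate nothing further. We continue the lettering of~\cite{ABCG}.

\medskip\noindent
\textbf{Algorithm C (quasi-realizations).}
For $k=0,1,\dots$, draw a point $\e_{k+1}$ from $\pi_k$, draw $Z(\e_{k+1})$ from
$\mathcal N(\m_k(\e_{k+1}),s_k^2(\e_{k+1}))$, and update the kriging equations.
Stop at $M_\lambda=\min\{k:\kappa_kJ_k\le\lambda\}$ and return
$\Gt_{M_\lambda}$.

\medskip\noindent
\textbf{Algorithm D (exact realizations).}
Let $\mu$ be uniform on a design $G$ of $r$ points.
\begin{enumerate}
\item Run the iteration of Algorithm~C until $T=\min\{k:J_k\le r^{-3}\}$.
By~\eqref{eq:rho}, $\sum_{\x\in G}\rho_T(\x)\le r^{-2}$.
\item Select at most one point of $G$, the point $\x$ having probability
$\rho_T(\x)$. If none is selected, return $\Gt_T\cap G$.
\item If $\x$ is selected, simulate $Z$ on all of $G$ given $\F_T$ and given that
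$\Gt_T$ misclassifies $\x$. Let $S\subset G$ be the set of misclassified points.
Return $(\Gt_T\cap G)\Delta S$ with probability $1/|S|$, and $\Gt_T\cap G$
otherwise.
\end{enumerate}

\subsection{Exact realizations on a fine design}

\begin{theorem}[Exact simulation and entropy]
\label{th:exact}
Let $\mu$ be uniform on a design $G$ of $r\ge3$ points, and let $H$ be the
entropy of $\Gamma_G$.

\smallskip\noindent
a) The output of Algorithm~D has exactly the law of $\Gamma_G$.

\smallskip\noindent
b) The total number $M$ of points at which it simulates $Z$ satisfies
\[
\esp M\le C\bigl(H\log^{5/2}r+(N(r^{-4})+1)\log r\bigr).
\]
Under \textup{(R)}, the second term is $O((\log r)^{1+3d/(2\alpha)})$ uniformly
in $G$. If $p_*>0$, we also have
\[
\esp M\le C\bigl(p_*^{-1}H\log^{5/2}r+\log r\bigr).
\]

\noindent
c) Any simulation scheme that misclassifies at most one point of $G$ on average
makes at least $H/(1+\log r)-3$ steps on average.
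\end{theorem}

For example, the signs of an \emph{arbitrary} centered Gaussian vector in
$\mathbb{R}^r$ can be sampled exactly by simulating $O((H+1)\log^{5/2}r)$ of its
coordinates on average. Parts b) and c) follow from the next result.

\subsection{Expected distance in measure and the rate--distortion function}

\begin{theorem}[Simulation points and rate--distortion]
\label{th:rd}
Let $\mu$ be any Borel probability measure on $D$, and let $\varepsilon\ge0$.

\smallskip\noindent
a) Any simulation scheme with $d_\mu(\Gamma,\Gt)\le\varepsilon$ satisfies, for
all $\eta\in(0,1]$,
\[
R(2\varepsilon+\eta)\le\bigl(\tfrac12+\log\tfrac1\eta\bigr)\,\esp M .
\]

\noindent
b) For $\lambda\in(0,1/e]$ and $L=\log(1/\lambda)$, Algorithm~C stops almost
surely, and
\begin{equation}
d_\mu(\Gamma,\Gt_{M_\lambda})+\frac{\lambda}{L}\,\esp M_\lambda
\le C\Bigl(L^{3/2}\bigl(\varepsilon+\lambda R(\varepsilon)\bigr)
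+\lambda\bigl(N(\lambda)+1\bigr)\Bigr).
\label{eq:up1}
\end{equation}
If $p_*>0$, we also have
\begin{equation}
d_\mu(\Gamma,\Gt_{M_\lambda})+\frac{\lambda}{L}\,\esp M_\lambda
\le C\Bigl(p_*^{-1}L^{3/2}\bigl(\varepsilon+\lambda R(\varepsilon)\bigr)
+\lambda\Bigr).
\label{eq:up2}
\end{equation}
\end{theorem}

Part b) is proved in Appendix~\ref{app:upper} and part a) in
Appendix~\ref{app:lower}. Taking $\eta=\varepsilon$ and
$\lambda=\varepsilon/(1+R(\varepsilon))$, and using Lemma~\ref{lem:N}, gives the
following statement.

\begin{corollary}
\label{cor}
Let $m(\varepsilon)$ be the infimum of $\esp M$ over the schemes that use only
point values and achieve $d_\mu(\Gamma,\Gt)\le\varepsilon$. Assume \textup{(R)}
or $p_*>0$. There are constants $C'$ and $b$, independent of
$\varepsilon\in(0,1/e]$, such that
\[
m(\varepsilon)\ge\frac{R(3\varepsilon)}{1+\log(1/\varepsilon)},\qquad
m(C'L^b\varepsilon)\le C'L^{b+1}(1+R(\varepsilon)),
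\]
where $L=\log((1+R(\varepsilon))/\varepsilon)$.
\end{corollary}

A scheme that uses point values can equally be run on an unknown function drawn
from the law of $Z$. Corollary~\ref{cor} therefore also describes the
Bayes-optimal expected number of noise-free evaluations for estimating an
excursion set.

\begin{proof}[Proof of Theorem~\ref{th:exact}]
a) Condition on $\F_T$ and let $S=(\Gamma\Delta\Gt_T)\cap G$. Let $S_0$ be a
nonempty set with $\prob_T(S=S_0)>0$. The algorithm returns
$(\Gt_T\cap G)\Delta S_0$ with probability
\[
\sum_{\x\in S_0}\rho_T(\x)\,\prob_T(S=S_0\mid\x\in S)\,\frac1{|S_0|}
=\prob_T(S=S_0).
\]
Other nonempty sets $S_0$ have probability zero under both laws. The equality
for $S_0=\emptyset$ follows by complementation.

b) Since $c_k(\x,\x)=1$, we have $\kappa_k\ge\sum_{\x}\pi_k(\{\x\})^2\ge1/r$
whenever $J_k>0$. Hence $T\le M_\lambda$ for $\lambda=r^{-4}$. Step~3 is reached
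with probability at most $r^{-2}$, so $\esp M\le\esp M_\lambda+1$. Now apply
Theorem~\ref{th:rd}~b) with $\varepsilon=0$, and Lemma~\ref{lem:N}.

c) Let $d_\mu(\Gamma,\Gamma')\le3/r$ and $q_\x=\prob(\x\in\Gamma\Delta\Gamma')$.
The binary entropy of $q$ is at most $q\log(e/q)$, which is concave and
increasing on $[0,1]$. The conditional entropy of $\Gamma_G$ given $\Gamma'$ is
thus at most $\sum_\x q_\x\log(e/q_\x)\le3\log(er/3)\le3\log r$. It follows that
$R(3/r)\ge H-3\log r$. Apply Theorem~\ref{th:rd}~a) with $\varepsilon=\eta=1/r$.
\end{proof}

\begin{remark}[Limits of the bounds]
Some control of rare exceedances is necessary. Take $r\ge8$ independent values,
each with coverage probability $4/r$. Then $H\le4\log r$. Yet a scheme that uses
point values makes at least $4(r-\esp M)/r$ errors on average, so it needs
$\esp M\ge3r/4$ to make at most one. The logarithm in
Theorem~\ref{th:exact}~c) is necessary too. If $t=0$ and the $r$ values are
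$g-\Phi^{-1}(i/(r+1))$ for a single standard normal $g$, then one point suffices
and $H=\log(r+1)$.
\end{remark}

\section{Practicalities}
\label{sec:practical}

Algorithm~D has no tuning parameter. It does not compute $\kappa_k$ and needs no
numerical optimization. Its $k$th iteration appends one column to a partial
Cholesky factor of $\K$ on $G$, which takes $r$ kernel evaluations and $O(rk)$
operations. Step~3 is one truncated normal draw followed by an ordinary
conditional simulation. A realization therefore costs $O(r(M+1)^2)$ operations,
and Step~3 contributes only $O(r)$ on average. Here we assume exact real
arithmetic, with unit cost for kernel evaluations, for $\exp$ and $\Phi$, and for
univariate draws.

Every statistic of $\Gamma_G$, including its volume and its discrete distance
transform, has the same law as under full design simulation. In particular, the
volume needs no recentering. The error caused by replacing $D$ with $G$ is
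unaffected.

Our optimality statements concern the number of simulation points and not the
running time. The points change from one realization to the next, so the
factorization cannot be reused. When very many realizations are needed on a
design of moderate size, a shared factorization may remain cheaper. We have not
optimized the constants or the logarithmic factors, and we report no numerical
experiments.

\section{Application: the number of simulation points for usual kernels}
\label{sec:appli}

By Theorem~\ref{th:exact}, any short description of $\Gamma_G$ yields a bound for
Algorithm~D, even though the algorithm does not know the description.

\begin{proposition}
\label{prop:kernels}
Let $D=[0,1]^d$. Let $Z$ be a stationary GRF conditioned on a fixed finite set of
exact point observations, possibly empty, none of which equals $t$. As
$r\to\infty$, uniformly over designs $G$ of $r$ points, Algorithm~D satisfies the
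following bounds.

\smallskip\noindent
a) For an isotropic Mat\'ern kernel of smoothness $\nu>0$,
\[
\esp M\le r^{\theta+o(1)},\qquad
\theta=\frac{d-\bar\nu}{d-\bar\nu+\nu},\qquad\bar\nu=\min(\nu,1).
\]

\noindent
b) For a tensor product Mat\'ern kernel of smoothness $\nu$ in each variable,
$\esp M\le r^{1/(1+\nu)+o(1)}$. For a squared exponential kernel,
$\esp M\le(\log r)^{O(1)}$.

\smallskip\noindent
c) In case a), let $d\ge2$ and $G=\{1/n,2/n,\dots,1\}^d$, with $r=n^d$ large.
Then $H\ge c\,r^\theta$, so no simulation scheme with at most one error on average
has a smaller exponent. With simulation points fixed in advance, such a scheme
needs at least $c\,r^{\min(1,d/\nu)}$ points. Here $c>0$ does not depend on $r$.
\end{proposition}

The proof is in Appendix~\ref{app:kernels}. On a planar grid with an isotropic
kernel and $\nu=3/2$, Algorithm~D uses $r^{2/5+o(1)}$ points, whereas a fixed
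design needs a number proportional to $r$. For the tensor product kernels used in
the two- and six-dimensional examples of~\cite{ABCG}, part b) gives the exponents
$2/5$ and $2/7$.

\section{Conclusions}

Letting the simulation points depend on the values already simulated, and adding
a rarely used correction, turns quasi-realizations into exact realizations on any
finite design. Under condition (R), or when the coverage probabilities stay away
from $0$ and $1$, the number of points required is determined up to logarithmic
factors by the entropy of the excursion set. For approximation in measure it is
determined by the rate--distortion function.

Two questions are left open. One is the best power of the logarithm in
Theorem~\ref{th:exact}~b). The other concerns fields with many weakly correlated
rare exceedances. Schemes based on point values cannot reach the entropy for such
fields, but a sampler that generates the exceedances directly might.

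\appendix

\section{Proof of Theorem~\ref{th:rd}~b)}
\label{app:upper}

We let the iteration of Algorithm~C continue after $M_\lambda$. The first lemma
shows that $J_k$ decreases at rate $\kappa_k$.

\begin{lemma}
\label{lem:decay}
For each $\x$, the sequence $(w_k(\x))_k$ is a supermartingale. Moreover,
$\esp_kJ_{k+1}\le(1-\kappa_k/2)J_k$.
\end{lemma}

\begin{proof}
If $s_k(\x)=0$, then $w_{k+1}(\x)=w_k(\x)=0$. Otherwise condition on $\F_k$ and
$\e_{k+1}$, and write $c=c_k(\x,\e_{k+1})$. If $|c|<1$, the kriging update reads
$a_{k+1}(\x)=(a_k(\x)+cg)/\sqrt{1-c^2}$, with $g$ standard normal. A Gaussian
integral gives
\[
\esp[w_{k+1}(\x)\mid\F_k,\e_{k+1}]=w_k(\x)\sqrt{1-c^2}\le w_k(\x)(1-c^2/2).
\]
This also holds if $|c|=1$, since then $w_{k+1}(\x)=0$. Integrate in $\e_{k+1}$
with respect to $\pi_k$ and in $\x$ with respect to $\mu$.
\end{proof}

We prove~\eqref{eq:up1} and~\eqref{eq:up2} together, and call them Cases~1 and~2.
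In Case~1, put $N=N(\lambda)$, which we may assume finite, and $K=L^{3/2}$. In
Case~2, put $N=0$ and $K=L^{3/2}/p_*$. Fix a coupling with
$d_\mu(\Gamma,\Gamma')\le\varepsilon$ and $I_0=I(\Gamma;\Gamma')<\infty$. If there
is none, then $R(\varepsilon)=\infty$ and the inequalities are trivial. The next
lemma is the main step.

\begin{lemma}
\label{lem:key}
There is a random variable $Y\ge0$ with
$\esp Y\le C\bigl(K(\varepsilon+\lambda I_0)+\lambda(N+1)\bigr)$ such that, for
every $k$, almost surely,
\[
J_k\le C\max(1,\kappa_kJ_k/\lambda)\,\esp_kY .
\]
\end{lemma}

We first deduce the theorem. Write $M=M_\lambda$ and $S_k=\sum_{i<k}\kappa_i$. By
Lemma~\ref{lem:decay}, $J_ke^{S_k/2}$ is a nonnegative supermartingale with
initial value at most $1$. For $k<M$ we have $J_k>\lambda$ and
$\kappa_k>\lambda$. Since $S_{k+1}\le S_k+1$, the maximal inequality gives, for
$u\ge0$,
\begin{equation}
\prob(S_M>u+1)\le\prob\Bigl(\sup_kJ_ke^{S_k/2}>\lambda e^{u/2}\Bigr)
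\le\lambda^{-1}e^{-u/2}.
\label{eq:tail}
\end{equation}
In particular, $\lambda M\le S_M<\infty$ almost surely.

On $\{M=k\}$, Lemma~\ref{lem:key} gives $J_k\le C\esp_kY$. By~\eqref{eq:rho},
\[
d_\mu(\Gamma,\Gt_M)\le\tfrac12\esp J_M\le C\,\esp Y.
\]
On $\{k<M\}$, the same lemma gives $\lambda\le C\kappa_k\esp_kY$. Let $u_0=1+4L$.
We use this bound when $S_k\le u_0$, and the bound $\lambda<\kappa_k$ when
$S_k>u_0$. As $\kappa_k$ and $S_k$ are $\F_k$-measurable,
\[
\lambda\,\esp M
\le C\,\esp\Bigl[Y\sum_k\kappa_k\mathbf 1_{S_k\le u_0}\Bigr]+\esp(S_M-u_0)_+
\le C(u_0+1)\,\esp Y+2\lambda ,
\]
where the last term comes from integrating~\eqref{eq:tail}. Insert the bound on
$\esp Y$ and let $I_0$ tend to $R(\varepsilon)$. This proves~\eqref{eq:up1}
and~\eqref{eq:up2}. \qed

\subsection{Information and correlation}

The following lemma says that a small amount of information cannot predict many
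weakly correlated variables. Its Cauchy--Schwarz step resembles the information
ratio bound of Russo and Van Roy~\cite{RVR}.

\begin{lemma}
\label{lem:info}
Let $\xi$ be a measurable centered Gaussian field with unit variance and
correlation $c$. Let $\pi$ be a probability measure and
$\kappa=\iint c^2\,\dd\pi\,\dd\pi$. For any random element $W$,
\[
\int\esp\bigl[\esp[\xi(\x)\mid W]^2\bigr]\,\pi(\dd\x)\le\sqrt{2\kappa\,I(\xi;W)}.
\]
If $W\in\mathbb{R}^N$ is jointly Gaussian with $\xi$, the left side is also at
most $\sqrt{\kappa N}$.
\end{lemma}

\begin{proof}
Let $\xi=\sum_i\sqrt{\beta_i}\,g_if_i$ be the Karhunen--Lo\`eve expansion in
$L^2(\pi)$. The $f_i$ are orthonormal, the $g_i$ are independent standard normal
variables, and $\sum\beta_i^2=\kappa$. Put $z_i=\esp[\esp[g_i\mid W]^2]\in[0,1]$.
The left side equals
\[
\sum\beta_iz_i\le\Bigl(\kappa\sum z_i^2\Bigr)^{1/2}
\le\Bigl(\kappa\sum z_i\Bigr)^{1/2}.
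\]
A law on $\mathbb{R}^n$ with mean $b$ has relative entropy at least $|b|^2/2$ with
respect to the standard Gaussian law. To see this, use the test function
$\langle b,\cdot\rangle$ in the variational formula for $\KL$. Applying this to
the law of $(g_1,\dots,g_n)$ given $W$ yields $\sum_{i\le n}z_i\le2I(\xi;W)$ for
every $n$. In the jointly Gaussian case, $\esp[g_i\mid W]$ is the orthogonal
projection of $g_i$ on a fixed space of dimension at most $N$. Bessel's
inequality then gives $\sum z_i\le N$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

On $\{\sigma>0\}$, put $\tau=(t-\m)/\sigma$ and $v_k=s_k/\sigma\in[0,1]$. In
Case~2, define $\tau_*\ge0$ by $\Phi(-\tau_*)=p_*$, and discard the $\mu$-null set
where $|\tau|>\tau_*$. We use the parameters
\[
\begin{array}{llll}
\text{Case 1:}& B=1,& v_*=A^{-2},& q=\varphi(3)/A,\\[2pt]
\text{Case 2:}& B=1+\tau_*,& v_*=1,& q=e^{-4}\varphi(\tau_*)/(AB).
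\end{array}
\]
In Case~2, the Mills ratio bound $\Phi(-\tau_*)\le C\varphi(\tau_*)/(1+\tau_*)$
gives $1/q\le CA/p_*$.

\medskip\noindent
\emph{Step 1: noisy copies.}
Let $h_1,\dots,h_n$ be a list that contains $\lceil1/q\rceil$ times each of the
numbers $AB2^{-i}$, for the integers $0\le i\le\log_2(1/\lambda)$. Then
$n\le CK$. Let $U_1,\dots,U_n$ be independent centered GRFs with covariance $\K$,
independent of $Z$ and of the algorithm. Define
\[
Z^j=\m+\frac{Z-\m+h_jU_j}{\sqrt{1+h_j^2}},\qquad\Gamma^j=\{Z^j\ge t\}.
\]
Each $\Gamma^j$ has the law of $\Gamma$.

Let $P_S$ be the law of $\Gamma'$ given $\Gamma=S$, and let $\bar P$ be the law of
$\Gamma'$. Put
\[
\ell(S)=\KL(P_S\,\|\,\bar P),\qquad
\delta(S)=\int\mu(S\Delta S')\,P_S(\dd S').
\]
Given all the previous variables, draw sets $W_1,\dots,W_n$ independently, $W_j$
having law $P_{\Gamma^j}$, and write $W=(W_j)_j$. The sums
$\Lambda=\sum_j\ell(\Gamma^j)$ and $\Theta=\sum_j\delta(\Gamma^j)$ satisfy
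$\esp\Lambda=nI_0$ and $\esp\Theta\le n\varepsilon$.

Fix $k$ and work on the event $\{J_k>0\}$, outside which there is nothing to
prove. On $\{s_k>0\}$, let $\xi=(Z-\m_k)/s_k$. Given $\F_k$, this field is
centered Gaussian with unit variance and correlation $c_k$. We split $D$ into
\[
D^{\mathrm f}=D_\lambda\cap\{|a_k|\le A,\ \lambda<v_k\le v_*\},\qquad
D^{\mathrm c}=D_\lambda\cap\{v_k>v_*\},
\]
and the remainder $D^{0}$. We bound the integral of $w_k$ over each part.

\medskip\noindent
\emph{Step 2: at a point of $D^{\mathrm f}$, some copy is likely to test the
kriging error.}
Fix $\x\in D^{\mathrm f}$ and omit it from the notation. Choose $i$ with
$v_k\le2^{-i}<2v_k$. Consider the $\lceil1/q\rceil$ indices $j$ for which
$h_j=h:=AB2^{-i}$. Since $(Z-\m)/\sigma=\tau+a_kv_k+v_k\xi$, we have
$\x\in\Gamma^j$ if and only if $\xi\ge\theta_j$, where
\[
\theta_j=\frac h{v_k}\Bigl(b-\frac{U_j}{\sigma}\Bigr),\qquad
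b=\tau\,\frac{\sqrt{1+h^2}-1}{h}-\frac{a_kv_k}{h}.
\]
Thus $|\theta_j|\le1$ exactly when the standard normal variable $U_j/\sigma$ falls
in $[b-v_k/h,\,b+v_k/h]$. We have $1/(2AB)<v_k/h\le1/(AB)$ and
$(\sqrt{1+h^2}-1)/h\le\min(1,h/2)$. The interval therefore has length at least
$1/(AB)$, and its points $z$ satisfy
\[
|z|\le|\tau|\min(1,h/2)+2/B .
\]
In Case~1, $|\tau|\le A$ and $h/2<Av_k\le1/A$, so $|z|\le3$. In Case~2,
$\varphi(z)\ge\varphi(\tau_*+2/B)\ge e^{-4}\varphi(\tau_*)$. In both cases
$\prob_k(|\theta_j|\le1)\ge q$. Let $\Omega_\x$ be the event that
$|\theta_j|\le1$ for at least one of these indices. By independence,
\begin{equation}
\prob_k(\Omega_\x)\ge1-e^{-1}\ge\tfrac12 .
\label{eq:hit}
\end{equation}

\medskip\noindent
\emph{Step 3: the integral over $D^{\mathrm f}$.}
Let $\Gc$ be generated by $\F_k$ and $U_1,\dots,U_n$. The law of $Z$ given $\Gc$
is its law given $\F_k$, and the $\theta_j$ are $\Gc$-measurable. Put
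\[
u(\x)=\esp\bigl[\esp[\xi(\x)\mid\Gc,W]^2\bigm|\Gc\bigr],\qquad
\beta(\x)=\sum_j\prob(\x\in\Gamma^j\Delta W_j\mid\Gc).
\]
If $|\theta_j|\le1$, then
\[
\varphi(1)\le\varphi(\theta_j)
=\esp[\xi(\x)\mathbf 1_{\x\in\Gamma^j}\mid\Gc]\le\sqrt{u(\x)}+\sqrt{\beta(\x)}.
\]
For the last inequality, write
$\mathbf 1_{\Gamma^j}=\mathbf 1_{W_j}+(\mathbf 1_{\Gamma^j}-\mathbf 1_{W_j})$,
condition the first term on $W$, and apply Cauchy--Schwarz to each term.
With~\eqref{eq:hit}, this gives
\begin{equation}
\esp_k[u(\x)+\beta(\x)]\ge\varphi(1)^2/4\qquad(\x\in D^{\mathrm f}).
\label{eq:explained}
\end{equation}

Given $\Gc$ and $Z$, the law of $W$ is $\bigotimes_jP_{\Gamma^j}$. Mutual
information is at most the mean relative entropy of the conditional law with
respect to any fixed law, which we take to be $\bar P^{\otimes n}$. Under the
conditional probability given $\Gc$, we therefore have
$I(\xi;W)\le I(Z;W)\le\esp[\Lambda\mid\Gc]$. Lemma~\ref{lem:info}, applied under
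this probability with $\pi=\pi_k$, yields
\[
\int u\,w_k\,\dd\mu\le J_k\sqrt{2\kappa_k\,\esp[\Lambda\mid\Gc]}.
\]
Also $\int\beta w_k\,\dd\mu\le\int\beta\,\dd\mu=\esp[\Theta\mid\Gc]$. Integrate
\eqref{eq:explained} against $w_k\,\dd\mu$ and use Jensen's inequality:
\begin{equation}
\int_{D^{\mathrm f}}w_k\,\dd\mu
\le CJ_k\sqrt{\kappa_k\,\esp_k\Lambda}+C\,\esp_k\Theta .
\label{eq:fine}
\end{equation}

\medskip\noindent
\emph{Step 4: the integral over $D^{\mathrm c}$.}
This set is empty in Case~2. In Case~1, let $E$ be a set of $N$ points that
satisfies~\eqref{eq:pilot}. Adding points can only decrease a kriging variance.
Hence, for $\mu$-almost every $\x\in D^{\mathrm c}$,
\[
\var(Z(\x)\mid\F_k,Z(E))\le\sigma^2(\x)v_*^2/2\le s_k^2(\x)/2 .
\]
This means that $\esp_k[\esp[\xi(\x)\mid\F_k,Z(E)]^2]\ge1/2$. The second part of
Lemma~\ref{lem:info} gives
\begin{equation}
\int_{D^{\mathrm c}}w_k\,\dd\mu\le2J_k\sqrt{\kappa_kN}.
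\label{eq:coarse}
\end{equation}

\medskip\noindent
\emph{Step 5: the integral over $D^0$.}
A point of $D^0$ with $w_k>0$ satisfies $|a_k|>A$, or lies outside $D_\lambda$, or
satisfies $0<v_k\le\lambda$. Points of the first kind contribute at most
$e^{-A^2/2}=\lambda^2$.

Points of the second kind contribute at most $\esp_kY_0$, where
$Y_0=\sup_i\int_{D\setminus D_\lambda}w_i\,\dd\mu\le1$. By
Lemma~\ref{lem:decay}, $Y_0$ is the supremum of a nonnegative supermartingale
with initial value at most $\lambda^2$. Hence $\prob(Y_0>\lambda)\le\lambda$ and
$\esp Y_0\le2\lambda$.

At points of the third kind,
\[
\prob_k(|Z-t|\le\lambda\sigma)\ge\prob_k(|Z-t|\le s_k)
=w_k\int_{-1}^1\varphi(z)\cosh(a_kz)\,\dd z\ge w_k/2 .
\]
They contribute at most $2\esp_kY_1$, where
$Y_1=\mu\{\sigma>0,\ |Z-t|\le\lambda\sigma\}$ satisfies $\esp Y_1\le\lambda$.

\medskip\noindent
\emph{Step 6: conclusion.}
Adding~\eqref{eq:fine}, \eqref{eq:coarse} and the bounds of Step~5, we get
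\[
J_k\le CJ_k\sqrt{\kappa_k(N+\esp_k\Lambda)}
+C\,\esp_k[\Theta+Y_0+Y_1+\lambda].
\]
Since $C\sqrt z\le\frac12+\frac12C^2z$, it follows that
\[
J_k\le C\kappa_kJ_k(N+\esp_k\Lambda)+C\,\esp_k[\Theta+Y_0+Y_1+\lambda].
\]
The lemma holds with $Y=\lambda(N+\Lambda)+\Theta+Y_0+Y_1+\lambda$. \qed

\section{Proof of Theorem~\ref{th:rd}~a)}
\label{app:lower}

We may assume that $\esp M<\infty$. We include the auxiliary randomness of the
scheme in $\F_0$, and we skip functionals of zero conditional variance, whose
values are already known. Let $\zeta_k$ be the $k$th simulated value, centered
and standardized given $\F_{k-1}$, and let
$f_k(\x)=\operatorname{Cov}(Z(\x),\zeta_k\mid\F_{k-1})$. The kriging updates give
\[
\m_M=\m+\sum_{k\le M}\zeta_kf_k,\qquad\K=\K_M+\sum_{k\le M}f_k\otimes f_k .
\]
Since $\{k\le M\}\in\F_{k-1}$, we have $\esp\sum_{k\le M}\zeta_k^2=\esp M$.

Given $\F_M$, and independently of $Z$, draw a centered GRF $V$ with covariance
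$\K_M$ and independent standard normal variables $\zeta_k'$. Define
\[
Z^*=\m_M+V,\qquad Z'=Z^*+\eta\sum_{k\le M}\zeta_k'f_k,
\]
and let $\Gamma^*$ and $\Gamma'$ be their excursion sets.

\medskip\noindent
\emph{Distortion.}
The pairs $(Z^*,\Gt)$ and $(Z,\Gt)$ have the same law, so
$d_\mu(\Gamma,\Gamma^*)\le2\varepsilon$. Given $\F_M$ and $Z^*$, the difference
$Z'(\x)-Z^*(\x)$ is centered normal with variance at most $\eta^2\sigma^2(\x)$.
It vanishes if $\sigma(\x)=0$. Otherwise, with $g$ an independent standard normal
variable,
\[
\prob(\x\in\Gamma^*\Delta\Gamma')
\le\prob\bigl(|Z^*(\x)-t|\le\eta\sigma(\x)|g|\bigr)
\le\frac{2\eta\,\esp|g|}{\sqrt{2\pi}}\le\eta .
\]
Hence $d_\mu(\Gamma,\Gamma')\le2\varepsilon+\eta$.

\medskip\noindent
\emph{Information.}
Fix the history $\F_M$ and consider the map $(z,V)\mapsto\m+\sum_kz_kf_k+V$. If
$z\sim\mathcal N(\zeta,\eta^2\mathrm{Id}_M)$, its image has the conditional law of
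$Z'$. If $z\sim\mathcal N(0,\mathrm{Id}_M)$, its image has the unconditional law
of $Z$, whatever the history. By data processing,
\[
\KL\bigl(\mathcal L(Z'\mid\F_M)\,\|\,\mathcal L(Z)\bigr)
\le\sum_{k\le M}\Bigl(\frac{\zeta_k^2+\eta^2-1}{2}+\log\frac1\eta\Bigr).
\]
The fields $Z$ and $Z'$ are independent given $\F_M$. So $I(\Gamma;\Gamma')$ is at
most the mutual information between the history and $Z'$, which is at most the
expectation of the left side. Therefore
$I(\Gamma;\Gamma')\le(\eta^2/2+\log(1/\eta))\,\esp M$. \qed

\section{Proof of Proposition~\ref{prop:kernels}}
\label{app:kernels}

In this appendix, constants may depend on the model but not on $G$ or $r$. We use
the following standard facts.
\begin{itemize}
\item The reproducing kernel Hilbert space (RKHS) of the isotropic Mat\'ern kernel
is the Sobolev space of order $\nu+d/2$ on $\mathbb{R}^d$, with an equivalent
norm~\cite{Wen}. The paths of the field belong to $C^\beta(D)$ for every
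$\beta<\nu$~\cite{DPDH}. Their norm has Gaussian tails by Fernique's theorem.
\item On a regular grid of mesh $h$ in a cube, the kriging standard deviation is
uniformly $O(h^\nu)$ for this kernel~\cite{WS}. It is $O(e^{-c/h})$ for the
squared exponential kernel~\cite[Chapter~11]{Wen}.
\end{itemize}
Conditioning on the observations preserves the path regularity and decreases
kriging variances. It restricts the RKHS to the functions that vanish at the
observation points.

The kernels are strictly positive definite, so $\sigma$ vanishes only at the
observation points, where $\m\ne t$. Thus (R) holds. By Theorem~\ref{th:exact}~b),
it suffices to bound $H$ in order to prove a) and b). Moreover, since
$\sigma+|\m-t|\ge c>0$, the laws of the $Z(\x)$ have uniformly bounded densities
in a fixed neighborhood of $t$. Hence
\begin{equation}
\prob(|Z(\x)-t|\le u)\le Cu\qquad(\x\in D,\ u>0).
\label{eq:small}
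\end{equation}

\medskip\noindent
\emph{Proof of a).}
Fix a non-integer $\beta\in(0,\nu)$ and put $\bar\beta=\min(\beta,1)$. Divide $D$
into closed cubes of side $h\asymp r^{-1/(d-\bar\beta+\beta)}$, enumerated so that
consecutive cubes touch. Call a cube active if $Z-t$ vanishes somewhere in it.
For large $r$, the event $\Omega_0=\{\|Z\|_{C^\beta}\le\log r\}$ has probability at
least $1-1/r$. Outside $\Omega_0$ we describe $\Gamma_G$ with $r$ bits. On
$\Omega_0$ we record:
\begin{enumerate}
\item the active cubes, and the sign of $Z-t$ on each run of consecutive inactive
cubes;
\item for each active cube, the Taylor polynomial of degree $\lfloor\beta\rfloor$
at its center, with coefficients rounded to multiples of $h^\beta$, which is
within $\omega=Ch^\beta\log r$ of $Z$ on the cube;
\item the points of $G$ where $|Z-t|\le\omega$, with their membership in $\Gamma$.
\end{enumerate}
These data determine $\Gamma_G$. Each active cube, each listed point and the
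length of each list cost $O(\log r)$ bits. On $\Omega_0$, the center of an active
cube satisfies $|Z-t|\le Ch^{\bar\beta}\log r$. Entropy is at most the mean length
of a prefix code, so~\eqref{eq:small} gives
\[
H\le C\bigl(h^{\bar\beta-d}+rh^\beta\bigr)\log^2r
\le C\,r^{(d-\bar\beta)/(d-\bar\beta+\beta)}\log^2r .
\]
Let $\beta$ increase to $\nu$.

\medskip\noindent
\emph{Proof of b).}
Suppose that a design of $m$ points has kriging standard deviation at most $u$ on
$D$. Simulate $Z$ on this design, and then at each point of $G$ where the kriging
mean is within $u\sqrt{2\log r}$ of $t$. Every other point is misclassified with
probability at most $1/r$. At a point selected in the second stage,
$|Z-t|\le u(1+\sqrt{2\log r})$ holds with conditional probability at least $1/2$.
By~\eqref{eq:small}, there are at most $Cru\sqrt{\log r}$ such points on average.
Theorem~\ref{th:exact}~c) now gives
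\begin{equation}
H\le(1+\log r)\bigl(m+Cru\sqrt{\log r}+3\bigr).
\label{eq:two}
\end{equation}
For the squared exponential kernel, take $u=1/r$ and $m=O(\log^dr)$.

For the tensor product kernel we use a sparse grid. In each univariate RKHS, let
$P_j$ be the orthogonal projection on the span of the kernel sections at the
dyadic grid of mesh $2^{-j}$, and let $P_{-1}=0$. The projections $P_j-P_{j-1}$
are mutually orthogonal, and they map each kernel section at a point of $[0,1]$
to a vector of norm $O(2^{-j\nu})$. The union of the product grids with
$j_1+\dots+j_d\le l$ has $O(l^{d-1}2^l)$ points. By orthogonality, its kriging
variance is at most
\[
C\sum_{j_1+\dots+j_d>l}2^{-2\nu(j_1+\dots+j_d)}=O(l^{d-1}2^{-2\nu l}).
\]
Apply~\eqref{eq:two} with $2^l\asymp r^{1/(1+\nu)}$.

\medskip\noindent
\emph{Proof of c).}
Fix a closed cube $D'\subset D$ that contains no observation point. For small $h$,
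place in $D'$ a family of $\asymp h^{-d}$ disjoint open cubes $Q$ of side $h$. Let
$\psi_Q$ be the rescaled copy of a fixed smooth bump, supported in $Q$ and equal
to $1$ on the concentric cube $Q'$ of side $h/2$. For integer $s$, the Sobolev
norm of order $s$ of $\sum z_Q\psi_Q$ is at most $Ch^{d/2-s}(\sum z_Q^2)^{1/2}$.
By interpolation, the same holds for $s=\nu+d/2$. So, for a small constant $b>0$,
the map $z\mapsto\sqrt2\,bh^\nu\sum z_Q\psi_Q$ is a contraction from $\ell^2$ into
the RKHS of $\K$. Equivalently, $\K-2b^2h^{2\nu}\sum\psi_Q\otimes\psi_Q$ is
positive semidefinite. We can therefore write, in law,
\[
Z=Z_0+bh^\nu\sum_Qg_Q\psi_Q .
\]
Here the $g_Q$ are independent standard normal variables, and $Z_0$ is an
independent GRF with mean $\m$ whose covariance lies between $\K/2$ and $\K$ in the
positive semidefinite order.

On $D'$, the variance of $Z_0$ is bounded above and below. We also have
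\begin{equation}
\var(Z_0(\x)\mid Z_0(\y))\ge\tfrac12\var(Z(\x)\mid Z(\y))
\ge c|\x-\y|^{2\bar\nu}\qquad(\x,\y\in D').
\label{eq:lnd}
\end{equation}
Indeed, $\var(Z(\x)\mid Z(\y))\ge f(\x)^2/\|f\|^2$ for every nonzero $f$ in the
RKHS of $\K$ with $f(\y)=0$. If $\nu\le1$, take a bump centered at $\x$ whose
radius is a small multiple of $|\x-\y|$. If $\nu>1$, take
$\langle\cdot-\y,\x-\y\rangle/|\x-\y|$ times a fixed smooth cutoff that equals $1$
on $D'$ and $0$ at the observation points.

Assume that $h\ge4/n$, so that $G\cap Q'$ has $\asymp rh^d$ points. Let $n_Q$ count
those at which $|Z_0-t|\le h^\nu$. Then $\esp n_Q\asymp rh^{d+\nu}$.
By~\eqref{eq:lnd}, and because $\bar\nu<d$,
\[
\esp[n_Q(n_Q-1)]\le Ch^{2\nu}\sum_{\x\ne\y\in G\cap Q'}|\x-\y|^{-\bar\nu}
\le C(rh^{d+\nu})^2h^{-\bar\nu}.
\]
Given $Z_0$, the traces of $\Gamma$ on the different cubes are independent. Each
point counted by $n_Q$ belongs to $\Gamma$ with conditional probability between
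$\Phi(-1/b)$ and $\Phi(1/b)$.

Choose $h=4r^{-1/(d-\bar\nu+\nu)}$, which is at least $4/n$. Then
$\esp n_Q\asymp h^{\bar\nu}$ and $\esp n_Q^2\le Ch^{\bar\nu}$, so
$\prob(n_Q>0)\ge(\esp n_Q)^2/\esp n_Q^2\ge ch^{\bar\nu}$. Since conditioning on
$Z_0$ decreases entropy,
\[
H\ge c\sum_Q\prob(n_Q>0)\ge c\,h^{\bar\nu-d}\asymp r^\theta .
\]
Optimality of the exponent follows from Theorem~\ref{th:exact}~c).

Finally, consider a fixed design of $m$ points. Choose $h\asymp(m+1)^{-1/d}$ small
enough that at least half of the cubes contain no design point. If $h<4/n$, then
$m+1\ge cr$. Otherwise, in each of these cubes, $g_Q$ is independent of $Z_0$ and
of the simulated values. Each point counted by $n_Q$ is then misclassified with
conditional probability at least $\Phi(-1/b)$, whatever the reconstruction rule.
The expected number of errors is at least $c\,h^{-d}\,rh^{d+\nu}=c\,rh^\nu$. It can
be at most one only if $m+1\ge c\,r^{d/\nu}$. \qed

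\end{document}
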